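# Segmenting Two Uniformly Sampled Convex Cones with a Small Margin Is Hard under Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Images of an object under varying illumination fill a convex cone, and nonnegative self-expressive programs such as SSQP aim to exploit this structure. We ask whether conic structure alone makes segmentation tractable. Under the Learning with Errors (LWE) assumption it does not, even for two cones, noise-free data and exactly uniform sampling. For every $\delta>0$ and infinitely many $D$, we construct a random pair of convex cones in the nonnegative orthant of $\mathbb R^D$, with a common span and margin at least $D^{-\delta}$. Exhaustive search labels almost all of $D^{1+2\delta}$ points correctly, whereas every polynomial-time algorithm has expected error rate $1/2-o(1)$. Under subexponential LWE the margin can be $1/\mathrm{polylog}(D)$. The main tool is a transfer theorem. Under LWE, samples of an efficiently samplable, sufficiently regular log-concave density can be turned into points that look uniform on a convex body. Our results do not cover constant margins.

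## Introduction

Subspace segmentation models each class of data by a linear subspace. For images the more accurate model is a cone: the images of a convex Lambertian object in a fixed pose form a polyhedral cone in the nonnegative orthant (Belhumeur and Kriegman 1998). Wang et al. (2011) proposed Subspace Segmentation via Quadratic Programming (SSQP), which writes each point as a nonnegative combination of the others. They attributed its good performance on faces to this conic structure.

Their guarantee, however, uses only the linear spans of the classes. Disjoint cones can have the same span, and then only convexity is left to tell them apart. We study the simplest form of this problem. Below, $\mathbf e$ is the all-one vector.

**Definition 1.** *(Cone Segmentation) Let $\mathcal C_+,\mathcal C_-\subset\mathbb R^D_{\ge0}$ be closed convex cones meeting only at the origin, with bases $B_\pm=\{x\in\mathcal C_\pm:\mathbf e^Tx=1\}$. Each of $N$ independent points is drawn by choosing a sign with a fair coin and then a uniform point of the corresponding base. The task is to recover the signs. The error rate is the fraction of wrong signs, minimized over a global exchange.*

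*The cones have margin at least $\gamma$ if some affine function $\ell$ satisfies $\ell\ge1$ on $B_+$, $\ell\le-1$ on $B_-$, and $\mathbb E\,\ell^2\le\gamma^{-2}$ under the data distribution.*

The margin is affine invariant, and about $D/\gamma$ points, up to a logarithm, determine the segmentation (Proposition 8). The question is whether it can be found in time polynomial in $D$ and $1/\gamma$.

### Prior work

**Subspaces.** Generalized PCA segments a fixed number of subspaces in polynomial time from noise-free points in general position (Vidal, Ma, and Sastry 2005). Self-expressive methods have guarantees for orthogonal, independent or weakly correlated subspaces (Elhamifar and Vidal 2009; Liu, Lin, and Yu 2010; Wang et al. 2011; Soltanolkotabi and Candès 2012). All of these results need distinct spans.

**Cones and log-concave clusters.** Ho et al. (2003) clustered images by nonnegative representation. Wang, Aggarwal, and Aeron (2016) formulated the model of uniform samples from a union of polyhedral cones. Their nearest-neighbor guarantee needs a sample that is dense at the scale of the distance between the cones.

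Mixtures of log-concave distributions can be clustered when the means are far apart (Kannan, Salmasian, and Vempala 2008). Bakshi et al. (2024) treat other kinds of large separation for certain non-Gaussian families. The closest positive result for small margins is due to Cao and Vempala (2023). They take an affine image of a product of identical symmetric log-concave laws, with a band of mass at least $\epsilon$ deleted from one coordinate. They find the band in time polynomial in the dimension and $1/\epsilon$.

**Lower bounds.** Robust subspace recovery is hard in the worst case under the small set expansion hypothesis (Hardt and Moitra 2013). Average-case lower bounds for Gaussian mixtures come from "parallel pancakes", both for statistical queries (Diakonikolas, Kane, and Stewart 2017) and under lattice assumptions (Bruna et al. 2021; Gupte, Vafa, and Vaikuntanathan 2022). These superpolynomial bounds need a growing number of components. Goyal and Rademacher (2009) and Eldan (2011) showed that polynomially many uniform points determine neither a general convex body nor its volume. There the obstruction is a lack of information.

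### Our contributions

We prove under LWE that cone segmentation cannot be solved in time polynomial in $D$ and $1/\gamma$ (Theorem 2). On our instances no efficient algorithm does appreciably better than guessing, or can tell two cones from one. This includes SSQP and every other polynomial-time self-expressive method. To our knowledge it is the first cryptographic hardness result for clustering a bounded number of uniformly sampled convex sets. A variant shows that the guarantee of Cao and Vempala cannot extend to general log-concave densities.

The proof has two steps. The first hides an empty slab inside a nearly flat log-concave density. It deletes a periodic family of slabs with a random period, so that only the central slab stays empty. We borrow the idea of randomizing the period from the hardness proof for Massart halfspaces by Diakonikolas, Kane, Manurangsi, and Ren (2022).

The first step relies on small variations of the density, which uniform sampling does not allow. The second step, our main technical contribution, removes them (Theorem 7). We build a convex body whose boundary is pseudorandom. To an efficient observer, a typical location then belongs to the body only with some probability. We multiply this probability by a prescribed log-concave density while keeping the body convex. Boundaries that behave like noise were used by Eldan (2011), whereas ours is generated by a short key.

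## Hardness of Cone Segmentation via Learning with Errors

In this section we state the assumption and the main theorem, carry out the two steps, and combine them. We then show that the same instances are easy when time is unlimited.

### Problem formulation

Let $k$ be a large integer, and fix $T=T(k)$ with $k\le T\le2^{\sqrt k}$. We use the following terms.

- A procedure is *efficient* if it is a randomized circuit of size $T^{O(1)}$.
- A quantity is *negligible* if it is $T^{-\omega(1)}$.
- Two sources of samples are *indistinguishable* if every efficient test accepts them with probabilities that differ negligibly.

Real data are given to $T^{O(1)}$ bits. The letters $c,C$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and $I=[-\frac12,\frac12]$.

**Assumption LWE($T$).** *For every constant $m$ there are a modulus $T^m\le q\le T^{O(1)}$ and an integer error distribution, with $\Pr(|e|>qT^{-m})$ negligible, such that the following holds. For a uniform key $s\in\{\pm1\}^k$, independent samples $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^k$, are indistinguishable from uniform elements of $\mathbb Z_q^{k+1}$.*

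For $T=k$ this is standard LWE with binary secrets. It holds unless polynomial-size quantum circuits can approximate the shortest vector length of every lattice within some polynomial factor (Regev 2009; Brakerski et al. 2013; Micciancio 2018). *Subexponential LWE* is the assumption with $T=2^{k^\eta}$ for some small $\eta>0$.

**Theorem 2.** *Assume LWE($T$). Let $r$ be an integer with $k^{12}\le r\le T^{O(1)}$, and let $D=2k(r+1)$. For large $k$ there is a random pair of congruent convex cones in $\mathbb R^D_{\ge0}$, with a common span and a description of $O(k\log k)$ bits, such that:*

*(a) The margin is at least $k^{-10}$.*

*(b) With probability $1-e^{-\Omega(k)}$, one can discard a fraction at most $e^{-k}$ of each base so that the remaining parts are at angular distance at least $ck^{-3}$.*

*(c) Every efficient algorithm, given $N\le T^{O(1)}$ points, has expected error rate at least $\frac12-N^{-1/2}-k^{-1/4}$ once $k$ is large enough.*

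*(d) The data are indistinguishable from uniform points of the base of a single random convex cone.*

*Statements (a), (c) and (d) also hold for polyhedral cones with at most $D+1$ facets, if the uniform densities are replaced by log-concave densities within a factor $e^{1/k}$ of uniform.*

Taking $T=k$ and $r$ a large power of $k$ gives margin $D^{-\delta}$ for any fixed $\delta>0$. Taking $T=2^{k^\eta}$ and $r=\lceil T\rceil$ gives margin $(\log_2D)^{-10/\eta}$. In both cases time polynomial in $D$ is efficient.

We use the assumption through *phase oracles*. The oracle $\mathcal O_s$ returns $(z,b)$, where $z$ is uniform in $I^k$ and $b=\langle z,s\rangle\bmod1$. The null oracle $\mathcal O_*$ returns $z$ with an independent uniform phase $b$.

Call a procedure *stable* if it uses the phases only through comparisons of real quantities with two properties:

- The quantities are $T^{O(1)}$-Lipschitz in the phases.
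- Under either oracle, and for every $\Delta>0$, the two sides of a comparison are within $\Delta$ with probability at most $T^{O(1)}\sqrt\Delta$.

Such comparisons need only be evaluated to accuracy inverse polynomial in $T$. We therefore suppress rounding.

**Lemma 3.** *Under LWE($T$), the outputs of an efficient stable procedure run with $\mathcal O_s$, for a uniform key $s$, are indistinguishable from its outputs with $\mathcal O_*$.*

*Proof.* Given an LWE sample $(a,a')$, draw $U$ and $U'$ uniformly from $[0,1)^k$ and $[0,1)$. Set $z=(a+U)/q$ and $b=(a'+U')/q$, both modulo 1.

Uniform samples give exactly $\mathcal O_*$. Keyed samples give $\mathcal O_s$ with the phase moved by $(e+U'-\langle U,s\rangle)/q$. Except with negligible probability, this is at most $(k+2)T^{-m}$ in absolute value. By stability and a union bound, the perturbation changes some comparison with probability at most $T^{O(1)-m/2}$, where the $O(1)$ does not depend on $m$. Hence a test with non-negligible advantage contradicts the assumption for a large enough $m$. □

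Every rejection loop below succeeds in each round with probability $T^{-O(1)}$. We stop it after $T^{O(1)}$ rounds, which changes the output negligibly.

### Hidden gap property

Let $w=k^{-8}$. Let $p$ be a smooth probability density supported on $[1/k,2/k]$, with $|p^{(i)}|\le Ck^{i+1}$ for $i\le2$. Define

$$g(t)=\sum_{j\ne0}\Pr_{\lambda\sim p}(|t-j\lambda|<w),\qquad V_v(x)=\frac{|x|^2}{k^2}-\log\big(1-g(\langle x,v\rangle)\big).\tag{1}$$

Let $\mu_v$ have density proportional to $e^{-V_v}$ on $\{x\in I^k:|\langle x,v\rangle|\ge w\}$. Let $\mu_*$ have density proportional to $e^{-|x|^2/k^2}$ on $I^k$.

> **Algorithm 1** Sampling with a hidden gap
>
> **Input:** $v_0\in\mathbb Z^k$, a phase oracle.
>
> **Repeat** until a point is output:
> 1. Draw $\lambda\sim p$. Let $M$ be the least integer with $\lambda(2M+1)\ge1$.
> 2. Draw $(z,b)$ from the oracle and $j$ uniformly from $\{-M,\dots,M\}^k$. Set $x=\lambda(z+j)$. Redo this step until $x\in I^k$.
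> 3. If $\operatorname{dist}(b+\langle z,v_0\rangle,\mathbb Z)\ge w/\lambda$, output $x$ with probability $e^{-|x|^2/k^2}$.

**Lemma 4.** *Let $v_0\in\mathbb Z^k$ satisfy $k/2\le|v_0|\le3k/2$, and let $v=v_0+s$ with $s\in\{\pm1\}^k$. On $I^k$, the function $V_v$ is smooth, even and convex, with $0\le V_v\le1/k$ and $|\nabla V_v|\le1$. Under LWE($T$), for uniform $s$, samples of $\mu_v$ are indistinguishable from samples of $\mu_*$.*

*Proof.* We have

$$g(t)=\int_{-w}^w\sum_{j\ne0}\frac1{|j|}\,p\Big(\frac{t+y}j\Big)\,dy.$$

Only indices with $k|t+y|/2\le|j|\le k|t+y|$ contribute, and their reciprocals have bounded sum. Hence $|g^{(i)}|\le Cwk^{i+1}=Ck^{i-7}$ for $i\le2$.

Since $|v|\le2k$, the logarithmic term in (1) has value $O(k^{-7})$, gradient $O(k^{-5})$ and Hessian $O(k^{-3})$. The quadratic term is at most $1/(4k)$, and its Hessian is $2/k^2$ times the identity. This proves the claims on $V_v$.

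In Step 2 of Algorithm 1, the proposal is uniform on a cube that contains $I^k$ and has side at most $1+4/k$. The step therefore succeeds with probability at least $e^{-4}$. It yields a point $x$ uniform on $I^k$ and independent of $\lambda$.

With $\mathcal O_s$ we have $b+\langle z,v_0\rangle\equiv\langle x,v\rangle/\lambda\pmod1$. Thus Step 3 tests whether $t=\langle x,v\rangle$ is at distance at least $w$ from $\lambda\mathbb Z$. Given $x$, this has probability $0$ if $|t|<w$. Otherwise it has probability $1-g(t)$, because $2w<\lambda$ makes the events in (1) disjoint. The output law is $\mu_v$.

With $\mathcal O_*$ the test is independent of $x$, so the output law is $\mu_*$.

As $v$ is a nonzero integer vector, each drawn value of $b+\langle z,v_0\rangle$ is uniform modulo 1 under either oracle. The procedure is therefore stable, and Lemma 3 applies. □

### Convex body formulation

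Call a distribution $\mu$ *admissible* if it has density proportional to $e^{-V}$ on a convex body $Q\subset I^k$, where:

- $V$ is convex and twice continuously differentiable on $I^k$, with $0\le V\le k$ and $|\nabla V|\le k$;
- $\mu$ can be sampled, and $V$ evaluated, efficiently.

We now attach a convex body to each admissible $\mu$ and each key.

Put $\varepsilon=1/(100k^2)$. Let $\zeta=\cos2\pi b$ with $b$ uniform. Let $F$ be the distribution function of a sum of $r$ independent copies of $\zeta$. Write $\mathbb E_\theta$ for expectation after reweighting by $e^{-\theta\zeta}$, and set

$$m(\theta)=\mathbb E_\theta\zeta,\qquad u_*=r\,m(\varepsilon).$$

**Lemma 5.** *There is a $C^3$ function $G:\mathbb R\to\mathbb R$ that equals $\log F$ on $[u_*-r^{2/3},u_*+r^{2/3}]$ and satisfies, on all of $\mathbb R$,*

$$|G'-\varepsilon|\le Cr^{-1/3},\qquad|G''|\le Cr^{-1},\qquad|G'''|\le Cr^{-3/2}.\tag{2}$$

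*Proof.* For $\theta\in[0,1]$, the variance $-m'(\theta)$ lies between two positive constants. So for $|u-u_*|\le2r^{2/3}$ there is a $\theta$ with $r\,m(\theta)=u$ and $|\theta-\varepsilon|\le Cr^{-1/3}$. In particular $\theta\ge\varepsilon/2$.

Let $\varphi(\tau)=\mathbb E_\theta e^{-i\tau(\zeta-m(\theta))}$. Laplace inversion gives

$$F(u+y)=\frac{(\mathbb Ee^{-\theta\zeta})^re^{\theta(u+y)}}{2\pi\theta}\,J(y),\qquad J(y)=\int_{\mathbb R}\frac{\varphi(\tau)^re^{i\tau y}}{1+i\tau/\theta}\,d\tau.$$

Three facts hold uniformly in $\theta\in[0,1]$:

- Near zero, $\log\varphi(\tau)=m'(\theta)\tau^2/2+O(|\tau|^3)$.
- On compact sets not containing zero, $|\varphi|$ is bounded away from 1, because $\zeta$ has a density.
- By van der Corput's lemma $|\varphi(\tau)|\le C|\tau|^{-1/2}$, because the cosine has nondegenerate critical points.

Substituting $\tau=\tau'/\sqrt r$, we obtain

$$\int|\tau|^j|\varphi|^r\,d\tau\le Cr^{-(j+1)/2}\quad(0\le j\le3),\qquad\int\varphi^r\,d\tau\ge cr^{-1/2}.$$

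The factor $(1+i\tau/\theta)^{-1}$ has modulus at most 1 and differs from 1 by at most $|\tau|/\theta$. Since $\theta\sqrt r\to\infty$, it follows that $J(0)\ge cr^{-1/2}$ and $|J^{(j)}(0)|/J(0)\le Cr^{-j/2}$. Hence $\log F$ satisfies (2) for $|u-u_*|\le2r^{2/3}$.

On this interval, $E(u)=\log F(u)-\log F(u_*)-\varepsilon(u-u_*)$ is $O(r^{1/3})$. Take a smooth $\chi$ that equals 1 on $[-1,1]$ and is supported in $(-2,2)$. Set

$$G(u)=\log F(u_*)+\varepsilon(u-u_*)+\chi\Big(\frac{u-u_*}{r^{2/3}}\Big)E(u).$$

The product rule gives (2) everywhere. □

Since $r\ge k^{12}$, we have $G'=\varepsilon(1+O(k^{-2}))$. For $0\le\alpha\le k$ we may therefore define $\Psi(\alpha,u)=G^{-1}(G(u)+\alpha)$, and

$$\varepsilon\big(\Psi(\alpha,u)-u\big)=\alpha+O(1/k).\tag{3}$$

In particular $|\Psi(\alpha,u)-u|=O(k^3)$.

For $z=(z_1,\dots,z_r)\in(I^k)^r$, let $S_s(z)=\sum_j\cos2\pi\langle z_j,s\rangle$. Our body is

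$$K(\mu,s)=\{(x,z)\in Q\times I^{kr}:\Phi(x,z)\le\rho\},$$

$$\Phi(x,z)=\frac{|x|^2+|z|^2}k+\varepsilon\Psi\big(V(x),S_s(z)\big).\tag{4}$$

The level $\rho$ depends only on $k$ and $r$, and is fixed in the next subsection.

**Lemma 6.** *For every key $s$, all eigenvalues of $\nabla^2\Phi$ are at least $1/k$. Hence $K(\mu,s)$ is convex.*

*Proof.* Differentiate $G(\Psi)=G(u)+\alpha$, and use (2) together with $|\Psi-u|=O(k^3)$. This gives

$$\Psi_\alpha=\frac1{G'(\Psi)}>0,\qquad\Psi_u=\frac{G'(u)}{G'(\Psi)}=1+O(k^5/r),$$

$$\varepsilon\Psi_{\alpha\alpha}=-\frac{\varepsilon G''(\Psi)}{G'(\Psi)^3}=O(k^4/r),\qquad\varepsilon\Psi_{\alpha u}=-\frac{\varepsilon G''(\Psi)\Psi_u}{G'(\Psi)^2}=O(k^2/r),$$

$$\varepsilon\Psi_{uu}=\varepsilon\,\frac{G''(u)-G''(\Psi)\Psi_u^2}{G'(\Psi)}=O(k^3r^{-3/2}).$$

We also have $|\nabla S_s|\le2\pi\sqrt{kr}$. The Hessian of $S_s$ is block diagonal, with operator norm at most $4\pi^2k$.

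The Hessian of $\varepsilon\Psi(V,S_s)$ consists of three kinds of terms.

- The term $\varepsilon\Psi_\alpha\nabla^2V$ is positive semidefinite.
- The term $\varepsilon\Psi_u\nabla^2S_s$ has norm at most $1/(2k)$.
- The terms with second derivatives of $\Psi$ have total norm at most

$$C\Big(\frac{k^4}r\,k^2+\frac{k^2}r\,k\sqrt{kr}+\frac{k^3}{r^{3/2}}\,kr\Big)=O(k^{-2}).$$

The quadratic part of $\Phi$ contributes $2/k$ times the identity, which proves the lemma. □

### Transfer to uniform samples

For one oracle sample let

$$h(z,b)=|z|^2/k+\varepsilon\cos2\pi b.$$

A *tilted sample* is an oracle sample accepted with probability $e^{-1-h}$. Let $\rho$ be $r$ times the mean of $h$ for a tilted sample of $\mathcal O_*$.

> **Algorithm 2** Lifting
>
> **Input:** samples of a distribution $\mu$ on $I^k$, a function $W:I^k\to[0,k]$, a phase oracle.
>
> **Repeat** until a point is output:
> 1. Draw $x\sim\mu$ and tilted samples $(z_1,b_1),\dots,(z_r,b_r)$.
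> 2. Set $S=\sum_j\cos2\pi b_j$ and $H=\sum_jh(z_j,b_j)$.
> 3. Set $\widehat\Phi=(|x|^2+|z|^2)/k+\varepsilon\Psi(W(x),S)$.
> 4. If $\widehat\Phi\le\rho$, output $(x,z)$ with probability $\exp(H+W(x)-\rho-1)$.

By (3) and $|x|^2\le k/4$,

$$|\widehat\Phi-H-W(x)|\le1.\tag{5}$$

So the probability in Step 4 is at most 1.

Let $\mathrm{Lift}(\mu)$ be the output law with $W=0$ and the oracle $\mathcal O_*$. This run needs no key, and it uses $\mu$ only through its samples.

**Theorem 7.** *For any distribution $\mu$ on $I^k$, samples of $\mathrm{Lift}(\mu)$ are produced efficiently from samples of $\mu$. Their $x$-marginal is within a constant factor of $\mu$.*

*If $\mu$ is admissible, then $K(\mu,s)$ is a convex body for every key $s$. Under LWE($T$), for a uniform key, uniform samples of $K(\mu,s)$ are indistinguishable from samples of $\mathrm{Lift}(\mu)$, even by tests that know $\mu$.*

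*Proof.* **Step 1: acceptance probability.** Let $\pi$ be the product density on $I^k$ proportional to $e^{-|z|^2/k}$. Each of its factors is at least $1/2$. So each coordinate can be generated by tossing a fair coin and, on heads, drawing it uniformly.

One uniform coordinate makes $\langle z,s\rangle$ uniform modulo 1. Thus, given any two coordinates, the phase is within $2^{2-k}$ of uniform in total variation. The first two tilted moments of $h$ are ratios built from $\pi$-expectations of $(|z|^2/k)^jf(b)$, with $j\le2$ and $f$ bounded. They therefore differ by $O(2^{-k})$ between $\mathcal O_s$ and $\mathcal O_*$.

Under $\mathcal O_*$, the tilted $z$ and $b$ are independent, so $h$ has variance at least $c/k$. Consequently, under either oracle, $|\mathbb EH-\rho|\le1$, and the variance $\sigma^2$ of $h$ lies in $[c/k,1]$.

Fix $x$ and put $Y=\rho-W(x)-H$. By (5), a round is rejected if $Y<-1$. It is accepted with probability at most $e^{-Y-1}$, with equality if $Y\ge1$.

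Since $|h-\mathbb Eh|\le1$, the Berry–Esseen error for $Y$ is at most $C/(\sigma\sqrt r)$. Also $|\mathbb EY|\le k+1=o(\sigma\sqrt r)$. So each unit interval contains $Y$ with probability at most $C/(\sigma\sqrt r)$. For a large constant $C_0$, the interval $[1,C_0]$ contains $Y$ with probability at least $1/(\sigma\sqrt r)$. Hence, for every $x$,

$$\frac c{\sigma\sqrt r}\le\Pr(\text{accept}\mid x)\le\frac C{\sigma\sqrt r}.\tag{6}$$

This proves the first paragraph of the theorem.

**Step 2: the keyed oracle.** Let $\mu$ be admissible, and run Algorithm 2 with $W=V$ and $\mathcal O_s$. Then $\widehat\Phi=\Phi$. The proposal has density proportional to $e^{-V-H}$ on $Q\times I^{kr}$, and Step 4 cancels this factor. The output is exactly uniform on $K(\mu,s)$. By (6) this set has positive volume, so by Lemma 6 it is a convex body.

**Step 3: the null oracle.** Run Algorithm 2 with $W=V$ and $\mathcal O_*$. Put

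$$u(x,z)=\frac1\varepsilon\Big(\rho-\frac{|x|^2+|z|^2}k\Big).$$

The accepted triple $(x,z,b)$ is now uniform on $\{x\in Q,\ \Psi(V(x),S)\le u(x,z)\}$. Integrating out the phases shows that $(x,z)$ has density proportional to

$$\mathbf 1_Q(x)\,F\big(G^{-1}(G(u)-V(x))\big).\tag{7}$$

The same computation with $W=0$ shows that $\mathrm{Lift}(\mu)$ has density proportional to

$$\mathbf 1_Q(x)\,e^{-V(x)}F(u).\tag{8}$$

Let $\mathcal E$ be the event $|u-u_*|\le r^{2/3}/2$. The argument of $F$ in (7) is within $O(k^3)$ of $u$. On $\mathcal E$, both points therefore lie in the interval where $G=\log F$. Hence (7) and (8) are equal on $\mathcal E$.

We next bound the probability that $\mathcal E$ fails, in either of these two runs. In each round,

$$\varepsilon(u-S)=Y+W(x)-|x|^2/k.$$

A round is accepted with $Y>k$ with probability at most $e^{-k}$. Every other accepted round has $-1\le Y\le k$, and so $|u-S|=O(k^3)$. The tilted mean of $S$ is $u_*$. By Hoeffding's inequality, $|S-u_*|>r^{2/3}/4$ has probability at most $2e^{-r^{1/3}/32}$.

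Dividing by the acceptance probability (6), we find that $\mathcal E$ fails with probability $O(\sqrt r\,e^{-k})$. This is negligible. So the law (7) is negligibly far from $\mathrm{Lift}(\mu)$ in total variation.

**Step 4: stability.** The quantities $h$, $H$ and $\widehat\Phi$ are $O(r)$-Lipschitz in the phases. Each coin toss compares such a quantity with the logarithm of an independent uniform variable, whose density is at most 1.

For the comparison $\widehat\Phi\le\rho$, vary a single coordinate of $z_1$. Condition on $x$ and the remaining coordinates, and under $\mathcal O_*$ also on the phases. The free coordinate has bounded conditional density. The second derivative of $\widehat\Phi$ in it is at least $1/k$: this follows from Lemma 6 under $\mathcal O_s$, and is immediate under $\mathcal O_*$. Hence

$$\Pr(|\widehat\Phi-\rho|\le\Delta)\le C\sqrt{k\Delta}.$$

Algorithm 2 is thus stable. By Lemma 3, the outputs in Steps 2 and 3 with $W=V$ are indistinguishable, which proves the theorem. □

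### Hardness of the cone segmentation problem

*Proof of Theorem 2.* **Construction.** Draw a uniform unit vector $\omega\in\mathbb R^k$, and round $k\omega$ to a nearest integer vector $v_0$. Draw independent uniform keys $s,s_+,s_-$, and set $v=v_0+s$. Then

$$|v/k-\omega|\le2/\sqrt k.\tag{9}$$

Let $\mu_\pm$ be $\mu_v$ conditioned on $Q_\pm=\{x\in I^k:\pm\langle x,v\rangle\ge w\}$. These laws are admissible by Lemma 4, since given $v$ they can be sampled with Algorithm 1. Put

$$K_\pm=K(\mu_\pm,s_\pm)\subset I^{D/2}.$$

Let $B_\pm$ be the image of $K_\pm$ under the injective affine map

$$\xi\mapsto\frac1D(\mathbf e+\xi,\ \mathbf e-\xi),\tag{10}$$

and let $\mathcal C_\pm$ be the cone over $B_\pm$.

The cones lie in the nonnegative orthant and are determined by $v,s_+,s_-$. They have a common span because $K_\pm$ are full-dimensional. Changing the sign of $x$, and of those coordinates of each $z_j$ where $s_+$ and $s_-$ differ, maps $K_+$ onto $K_-$. So the cones are congruent.

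**Part (a).** The function $\ell=\langle x,v\rangle/w$ is at least 1 on $K_+$ and at most $-1$ on $K_-$. It satisfies $|\ell|\le k^{10}$ on the whole cube.

**Part (b).** With probability $1-e^{-\Omega(k)}$, the keys $s_+$ and $s_-$ agree in at least $k/4$ coordinates and differ in at least $k/4$. Under $\pi$, the two phases of a block then have the form $(\beta+\beta',\beta-\beta')$. Here $\beta$ and $\beta'$ are independent, and each is within $2^{-k/4}$ of uniform. So the pair is within $2^{1-k/4}$ of uniform on the torus.

Let $f=S_{s_-}-S_{s_+}$. For tilted samples of $\mathcal O_{s_+}$, each block contributes to $f$ a term with mean

$$-m(\varepsilon)+O(2^{-k/4})\ge2c\varepsilon.$$

By Hoeffding's inequality and (6), $f\ge c\varepsilon r$ on all but a fraction $e^{-k}$ of $K_+$. Symmetrically, $f\le-c\varepsilon r$ on all but a fraction $e^{-k}$ of $K_-$.

The function $f$ is $4\pi\sqrt{kr}$-Lipschitz, so these two parts are at distance at least $ck^{-5/2}\sqrt r$. Under (10), points of the cube at distance $d$ make an angle of at least $cd/\sqrt D$. This gives the bound $ck^{-3}$.

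**Part (d).** Consider three sources:

- $\mathcal P_0$, the data distribution;
- $\mathcal P_1=\mathrm{Lift}(\mu_v)$;
- $\mathcal P_2=\mathrm{Lift}(\mu_*)$.

As in (8), $\mathrm{Lift}(\mu)$ is proportional to $F(u)\,\mu(dx)\,dz$ for every $\mu$. Both $u$ and $\mu_v$ are even in $x$. So $\mathcal P_1$ is the fair mixture of $\mathrm{Lift}(\mu_+)$ and $\mathrm{Lift}(\mu_-)$.

Apply Theorem 7 to each cone in turn, letting the test simulate the other one. This shows that $\mathcal P_0$ and $\mathcal P_1$ are indistinguishable, even given $\omega$ and $v$. By Lemma 4 and the efficiency of lifting, $\mathcal P_1$ and $\mathcal P_2$ are indistinguishable, even given $\omega$. By Theorem 7 again, $\mathcal P_2$ is indistinguishable from uniform samples of the single convex body $K(\mu_*,s_+)$. This proves (d).

**Part (c).** Let $\hat y_i\in\{\pm1\}$ be the labels returned by an efficient algorithm, and let $x_i$ be the $x$-part of the $i$-th point. For a vector $a$, put

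$$R(a)=\Big|\frac1N\sum_{i=1}^N\hat y_i\operatorname{sign}\langle x_i,a\rangle\Big|.$$

The error rate is $(1-R(v))/2$ under $\mathcal P_0$. By the proof of (d), $\mathbb E_{\mathcal P_0}R(v)$ and $\mathbb E_{\mathcal P_1}R(v)$ differ negligibly. So do $\mathbb E_{\mathcal P_1}R(\omega)$ and $\mathbb E_{\mathcal P_2}R(\omega)$.

Under $\mathcal P_1$, the density of $x$ is bounded by a constant, by Theorem 7. For uniform $x\in I^k$, the variable $\langle x,\omega\rangle$ is log-concave with variance $1/12$, and so has bounded density. Using (9) and Chebyshev's inequality, we get

$$\begin{aligned}\Pr\nolimits_{\mathcal P_1}\big(\operatorname{sign}\langle x,v\rangle\ne\operatorname{sign}\langle x,\omega\rangle\big)&\le\Pr\big(|\langle x,\omega\rangle|\le k^{-1/3}\big)+\Pr\big(|\langle x,v/k-\omega\rangle|\ge k^{-1/3}\big)\\&=O(k^{-1/3}).\end{aligned}$$

Thus $\mathbb E_{\mathcal P_1}|R(v)-R(\omega)|=O(k^{-1/3})$.

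Under $\mathcal P_2$, the data and the output are independent of $\omega$. If $x_i$ and $x_j$ make an angle $\vartheta_{ij}$, then

$$\big|\mathbb E_\omega\operatorname{sign}\langle x_i,\omega\rangle\operatorname{sign}\langle x_j,\omega\rangle\big|=|1-2\vartheta_{ij}/\pi|\le|\cos\vartheta_{ij}|.$$

The law of $x$ is invariant under signed permutations of its coordinates, so $\mathbb E\cos^2\vartheta_{ij}=1/k$ for $i\ne j$. Expanding the square gives $\mathbb E_{\mathcal P_2}R(\omega)^2\le N^{-1}+k^{-1/2}$. Altogether,

$$\mathbb E_{\mathcal P_0}R(v)\le N^{-1/2}+k^{-1/4}+O(k^{-1/3}),$$

which proves (c).

**Cones with few facets.** Replace $K_\pm$ by the polytopes $Q_\pm\times I^{kr}$, which have at most $D+1$ facets. Give them the product of $\mu_\pm$ and the uniform law. These densities are log-concave and within a factor $e^{1/k}$ of uniform. Replace lifting by appending uniform coordinates. Then $\mathcal P_0=\mathcal P_1$, and the proofs of (a), (c) and (d) apply, with the cone over the whole cube as the single cone. □

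The bodies $K_\pm$ can also be replaced by inscribed polytopes that contain all but a fraction $2^{-D}$ of their volume. This changes the data negligibly. So the hardness holds for exactly uniform samples of polyhedral cones as well, with no bound on the number of facets.

### Segmentation without a time limit

The data in Theorem 2 do determine the segmentation.

**Proposition 8.** *Suppose the cones have margin at least $\gamma$, and carry uniform or other log-concave densities on their bases. Let $N\ge CD\log N/\gamma$. With probability at least $1-1/N$ there is an affine function $\ell$ such that:*

- *$|\ell|\ge1$ at every data point;*
- *each sign of $\ell$ occurs at $N/3$ or more points;*
- *$|\ell|\le10/\gamma$ at $0.95N$ or more points.*

*On the same event, the signs of every such $\ell$ have error rate $O(D\log N/(\gamma N))$.*

*Proof.* Consider the events that prescribe a true label and an interval for an affine function. They form a class of VC dimension $O(D)$. By the relative VC inequalities (Vapnik 1998), the following holds with probability at least $1-1/N$, for some $\kappa=O(D\log N/N)$. Every such event of probability $P$ has frequency within $\sqrt{\kappa P}+\kappa$ of $P$.

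The function in Definition 1 then meets the three requirements, by Chebyshev's inequality.

Now take any $\ell$ that meets them. Under each component, $\Pr(|\ell|<1)=O(\kappa)$ and $\Pr(|\ell|\le10/\gamma)\ge0.8$.

A log-concave density on the line with standard deviation $\sigma$ is at most $1/\sigma$. At each point it is at least $c/\sigma$ times the smaller of the two tail probabilities (Bobkov 1999). The first fact gives $\sigma\le25/\gamma$. Integrating the second over $(-1,1)$ gives

$$\min\{\Pr(\ell\le-1),\Pr(\ell\ge1)\}=O(\kappa/\gamma).$$

This bound is trivial if $\ell$ is constant on the component.

So each component has one dominant sign. The two dominant signs differ, because each sign occurs at a third of the points or more. The VC inequality transfers the error bound to the sample. □

For $\gamma=D^{-\delta}$ and $N=D^{1+2\delta}$, exhaustive search over $\ell$ therefore has error rate $o(1)$.

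## Conclusions

Under LWE, two noise-free, uniformly sampled convex cones with margin $D^{-\delta}$ can defeat every polynomial-time segmentation algorithm, although a nearly linear number of points determines the answer. A general guarantee for nonnegative self-expressive methods must therefore use more than convexity and a small positive margin, for example distinct spans or low intrinsic dimension.

The result has three limits. It is conditional on LWE. Its margin tends to zero, although only polylogarithmically under the subexponential assumption. Finally, we obtain exactly uniform sampling or a linear number of facets, but not both at once.
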